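# LOWER COMPLEXITY BOUNDS FOR QUADRATIC APPROXIMATIONS OF HIGH-DIMENSIONAL DISTRIBUTIONALLY ROBUST PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing stationary points of the quadratic approximation of a distributionally robust nonlinear program proposed by Milz and Ulbrich. Its objective is the sum of the value functions of a nonconvex trust-region problem and a semidefinite program. We consider normalized smooth data, covariance matrices bounded by $I/p$, where $p$ is the number of uncertain parameters, and dimensions exceeding explicit powers of $1/\varepsilon$. We prove that every randomized algorithm needs $\Omega(\varepsilon^{-5})$ products with the model Hessian, in the worst case, to find an $\varepsilon$-stationary point. This holds even if each product comes with all first derivatives of the data w.r.t. the design. For robust optimization and for known covariance, a subgradient method attains the bound up to a logarithm. By comparison, $\widetilde O(\varepsilon^{-3})$ products are known to suffice for robust optimization with concave models. For methods that form the Hessian, we show that the optimal number of rank-one derivative evaluations in high dimension is $\Theta(\varepsilon^{-4})$. Both lower bounds apply to convex smoothing schemes whose smoothing error is at most $\varepsilon^2$.

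**Key words.** distributionally robust optimization, robust optimization, trust-region problem, oracle complexity, Krylov subspaces, smoothing methods

**AMS subject classifications.** 90C26, 90C47, 90C60, 68Q17

## 1. Introduction

We prove lower complexity bounds for the problem

$$\min_{x\in\mathbb R^n}\ F(x)=\psi(x)+\varphi(x),\tag{1.1}$$

where $\psi$ is defined by the trust-region problem (TRP)

$$\psi(x)=a(x)+\max_{\|d\|\le1}\big\{b(x)^Td+\tfrac12d^TC(x)d\big\}\tag{1.2}$$

and $\varphi$ by the semidefinite program

$$\varphi(x)=\max\big\{\tfrac12C(x)\bullet\Sigma:\ \bar\Sigma_0\preccurlyeq\Sigma\preccurlyeq\bar\Sigma_1\big\}.\tag{1.3}$$

Here $a:\mathbb R^n\to\mathbb R$, $b:\mathbb R^n\to\mathbb R^p$ and $C:\mathbb R^n\to\mathbb S^p$ are the coefficients of a quadratic model $m(x,\xi)=a(x)+b(x)^T\xi+\frac12\xi^TC(x)\xi$ in an uncertain parameter $\xi$. The value $F(x)$ is the worst-case expectation of $m(x,\cdot)$ over the ambiguity set of Milz and Ulbrich [14], in coordinates in which the mean ranges over the unit ball. The choice $\bar\Sigma_0=\bar\Sigma_1=0$ gives robust optimization (RO) with second order models; cf. [12].

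Milz and Ulbrich compute stationary points of (1.1) by smoothing $\psi$ and $\varphi$, and they prove convergence without a rate. Their approach exploits the fact that TRPs, although nonconvex, satisfy strong duality. They also point out that it needs derivatives of functions $x\mapsto d^TC(x)d$ instead of the whole derivative $DC$. For large $p$, the natural units of cost are therefore a product $C(x)d$ and a *rank-one derivative* $\nabla_x(d^TC(x)d)$. We ask how few of these operations any refinement of the scheme could use.

For normalized data, $\bar\Sigma_1\preccurlyeq I/p$, and polynomially large dimensions, we obtain two answers. An $\varepsilon$-stationary point costs $\Omega(\varepsilon^{-5})$ products, even if $DC(x)$ is supplied with each of them (Theorem 2.2). It costs $\Omega(\varepsilon^{-4})$ rank-one derivatives, even if $C(x)$ is supplied with each of them (Theorem 2.3). An unsmoothed subgradient method attains the second bound. It attains the first up to a logarithm if the covariance interval is narrow, in particular for RO (Theorem 2.4). In these regimes, no smoothing function can improve on the exponents of the subgradient method.

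If $C(x)\preccurlyeq0$, and in particular for linearized models [10], RO is a smooth nonconvex-concave minimax problem. It can then be solved with $\widetilde O(\varepsilon^{-3})$ gradients of $m$ [16]; see [17] for lower bounds on that class. Thus, indefinite models raise the exponent by at least two, despite strong duality.

The closest earlier lower bounds are the following. Li and Pan [13] prove the bound $\Omega(\varepsilon^{-4})$ for randomized methods on general weakly convex Lipschitz functions accessed through a subdifferential oracle. Simchowitz, El Alaoui and Recht [15] show that computing $N$ leading eigenvectors of one large matrix takes $\Omega(N\ln p/\sqrt{\mathrm{gap}})$ products. Such bounds cannot simply be multiplied. A method for (1.1) may reuse Krylov subspaces at different designs, and it may extract eigenvectors from $DC$ or from differences $C(x)d-C(x')d$.

Our example has of order $\varepsilon^{-2}$ stages. Each stage requires of order $\varepsilon^{-2}$ eigenvectors, and we show that the amortized cost of an eigenvector is of order $\varepsilon^{-1}$. The main tool is a determinant inequality for adaptively generated Krylov subspaces. It remains effective when the method knows every eigenvector up to a constant angle from the start and receives exact eigenvectors during the run.

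Several devices come from earlier work. Random rotations and radial truncation are used as in [4], and the switching functions adapt the smoothed indicators of [1]. A determinant measures progress in [15]. Reductions to Krylov subspaces and matrices with repeated Chebyshev eigenvalues appear in [2, 5, 9]. A lower bound for smooth nonconvex optimization that forces many linear systems to be solved in turn is given in [18]. Our upper bounds combine known arguments [3, 8, 11].

**Outline of the paper.** Section 2 states the results. Section 3 constructs the hard problems and locates their stationary points. Section 4 contains the determinant inequality, and section 5 proves the lower bounds. Section 6 treats upper bounds and smoothing methods, and section 7 discusses open questions.

**Notation.** The symmetric $p\times p$ matrices form $\mathbb S^p$. We write $\|\cdot\|$ for the Euclidean and spectral norms and for the norms they induce on derivatives. The Frobenius inner product and norm are $\bullet$ and $\|\cdot\|_F$. As a space of variables, $\mathbb R^{p\times p}$ carries the Frobenius norm. The orthogonal projector onto a subspace $\mathcal L$ is $P_{\mathcal L}$, and $P^\perp_{\mathcal L}=I-P_{\mathcal L}$. We denote Clarke's subdifferential by $\partial$ and the Chebyshev polynomials of the first kind by $T_k$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\widetilde O$ also hides logarithms.

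## 2. Problem class, oracles and main results

Let $\mathcal F(n,p)$ be the set of twice continuously differentiable triples $(a,b,C)$ with the following properties: $a(0)-\inf a\le1$, and $b$, $C$, and the first and second derivatives of $a$, $b$ and $C$ have norm at most one everywhere. Throughout, $0\preccurlyeq\bar\Sigma_0\preccurlyeq\bar\Sigma_1$.

**Definition 2.1.** *A point $x$ is $\varepsilon$-stationary if there is $\hat x$ with $\|\hat x-x\|\le\varepsilon$ and $\operatorname{dist}(0,\partial F(\hat x))\le\varepsilon$.*

This is the usual notion for weakly convex functions; cf. [8]. We consider two oracles. Both return $a(x)$, $\nabla a(x)$, $b(x)$ and $Db(x)$ at the query point $x$.

- The *product oracle* takes $(x,d)\in\mathbb R^n\times\mathbb R^p$ and also returns $C(x)d$ and the entire derivative $DC(x)$. One call determines $m(x,d)$ and its gradient in both variables.
- The *adjoint oracle* takes $(x,R)\in\mathbb R^n\times\mathbb S^p$ and also returns the entire matrix $C(x)$ and $DC(x)^*R=\nabla_x(C(x)\bullet R)$. The *total rank* of a run is the sum of the ranks of the matrices $R$ queried. A rank-one derivative contributes one to this sum.

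An algorithm knows $n$, $p$, $\varepsilon$, $\bar\Sigma_0$ and $\bar\Sigma_1$. Its queries and its output are arbitrary measurable functions of a random seed and of the earlier answers.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c$, $p\ge\varepsilon^{-14}/c$, $n\ge p^2$ and $\bar\Sigma_1\preccurlyeq I/p$. For every algorithm making at most $c\,\varepsilon^{-5}$ calls to the product oracle, there is $(a,0,C)\in\mathcal F(n,p)$ for which its output is $\varepsilon$-stationary with probability at most $1/10$.*

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c$, $k\in\mathbb N$, $p\ge\varepsilon^{-4}/c$, $n\ge(p^2+k)\varepsilon^{-2}/c$ and $\bar\Sigma_1\preccurlyeq I/p$. For every algorithm making at most $k$ calls to the adjoint oracle, with total rank at most $c\,\varepsilon^{-4}$, there is $(a,0,C)\in\mathcal F(n,p)$ for which its output is $\varepsilon$-stationary with probability at most $1/10$.*

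**Theorem 2.4.** *Let $0<\varepsilon\le1$ and $\operatorname{tr}\bar\Sigma_1\le1$. For every $(a,b,C)\in\mathcal F(n,p)$, Algorithm 6.1 can be implemented in the following ways so that it returns an $\varepsilon$-stationary point with probability at least $2/3$.*

1. *It makes $O(\varepsilon^{-4})$ calls to the adjoint oracle, each of rank at most two.*
2. *If $\operatorname{tr}(\bar\Sigma_1-\bar\Sigma_0)\le\varepsilon^2/1000$, it makes $O(\varepsilon^{-5}\ln(2p/\varepsilon))$ calls to the product oracle.*

## 3. A family of hard problems

We construct a function of a matrix $X\in\mathbb R^{p\times p}$ whose approximate stationary points encode $r$ subspaces of dimension $r$. Fix

$$\kappa=10^{-5},\qquad r\in\mathbb N,\qquad\tau=1/r,\qquad N=r^2\le p.$$

### 3.1. Definition and smoothness

A *configuration* consists of orthogonal projectors $\Pi_1,\dots,\Pi_r$ of rank $r$ with mutually orthogonal ranges, and of matrices $B,Q_1,\dots,Q_r\in\mathbb S^p$, such that for all $j$

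$$-3I\preccurlyeq B\preccurlyeq0,\qquad Q_j\succcurlyeq0,\qquad\operatorname{tr}Q_j\le2r,\qquad\sum_iQ_i\preccurlyeq2I,\tag{3.1}$$

$$B\Pi_j=0,\qquad Q_j\bullet\Pi_j=r,\qquad B+\tau Q_j\preccurlyeq(1+\kappa/4)\,\tau\Pi_j.\tag{3.2}$$

We put $\Pi_0=I-\sum_{j\ge1}\Pi_j$ and, for $j\ge1$,

$$Z_j(X)=(X-\tau I)\Pi_j,\qquad\sigma_j(X)=\|Z_j(X)\|_F^2/\tau.$$

Fix a nonincreasing $C^\infty$ function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. We define

$$\nu_j=1-\chi(\sigma_j/\kappa-1),\qquad w_j=\chi\Big(\sum_{1\le i<j}\nu_i^2\Big)-\chi\Big(\sum_{1\le i\le j}\nu_i^2\Big)\in[0,1],$$

and $\phi(s)=-\int_s^\infty\chi(u/\kappa-2)\,du$. For an absolute constant $\gamma\ge1$ chosen in Lemma 3.2, let

$$h(X)=\frac{\gamma\tau}{2}\sum_{j=1}^r\phi(\sigma_j(X)),\qquad A(X)=B-\tfrac12(X+X^T)+\tau\sum_{j=1}^rw_j(X)Q_j,$$

$$\Psi(X)=h(X)+\max\{0,\lambda_{\max}(A(X))\}.$$

The weights $w_j$ select the first block for which $\sigma_j$ is not yet small. The eigenvalue term then pulls $X\Pi_j$ towards $\tau\Pi_j$, and $h$ holds it there afterwards.

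We call block $j$ *active* at $X$ if $\sigma_j(X)\le3\kappa$. If it is not active, then $\nu_j=1$ and $\phi\circ\sigma_j=0$ in a neighborhood of $X$.

**Lemma 3.1.** *There is an absolute constant $c_1$ such that $\|\nabla w_j\|_F\le c_1\tau^{-1/2}$ and $\|D^2w_j\|\le c_1/\tau$. Moreover, $\|DA\|,\|D^2A\|\lesssim1$ and $|h|,\|\nabla h\|_F,\|D^2h\|\lesssim\gamma$.*

*Proof.* Let $g$ be $\nu_i$ or $\phi\circ\sigma_i$. Its derivatives vanish unless $\|Z_i\|_F^2\le3\kappa\tau$. Since $\nabla\sigma_i=2Z_i/\tau$, we have

$$|Dg[H]|\lesssim\tau^{-1/2}\|H\Pi_i\|_F,\qquad|D^2g[H,H]|\lesssim\tau^{-1}\|H\Pi_i\|_F^2.$$

Together with $\sum_i\|H\Pi_i\|_F^2\le\|H\|_F^2$ and $r\tau=1$, this gives the bounds on the derivatives of $h$. The bound on $h$ follows from $-3\kappa\le\phi\le0$ on $[0,\infty)$.

For $u=\sum_{i\le j}\nu_i^2$, the Cauchy–Schwarz inequality yields $|Du[H]|\lesssim\sqrt{u/\tau}\,\|H\|_F$. Also $|D^2u[H,H]|\lesssim\|H\|_F^2/\tau$. The derivatives of $\chi$ vanish for $u\ge1$, so the bounds on $w_j$ follow. Finally, (3.1) implies $\|\sum_j\alpha_jQ_j\|\le2\max_j|\alpha_j|$ for real $\alpha_j$, which gives the bounds on $A$. □

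### 3.2. Stationary points

The next lemma shows that $\frac12\|X\|_F^2+\Psi(X)$ has no small subgradient until all $r$ blocks are in place.

**Lemma 3.2.** *Let $c_2=1+2c_1$ and $\gamma=(c_2^2+3)/\kappa$. If $E\in X+\partial\Psi(X)$ and $\|E\|_F^2\le\kappa\tau$, then $\sigma_j(X)\le\kappa$ for all $j$.*

*Proof.* We have $\Psi(X)=h(X)+\max_{Y\in\mathcal Y}A(X)\bullet Y$, where $\mathcal Y=\{Y\succcurlyeq0:\operatorname{tr}Y\le1\}$. By [6, Thm. 2.1] and convexity of the set of maximizers, there is a maximizer $Y$ with

$$X+\sum_{j\ge1}\mu_jZ_j-Y=E',\qquad E'=E-\tau\sum_j(Q_j\bullet Y)\nabla w_j,\tag{3.3}$$

where $\mu_j=\gamma\phi'(\sigma_j)\ge0$. Lemma 3.1 and (3.1) give $\|E'\|_F\le c_2\sqrt\tau$.

Put $\mu_0=0$, $X_i=X\Pi_i$, $Y_i=Y\Pi_i$, $E_i'=E'\Pi_i$ and $y_i=Y\bullet\Pi_i\in[0,1]$. By (3.3), $(1+\mu_i)X_i=Y_i+\mu_i\tau\Pi_i+E_i'$ for $0\le i\le r$. Hence

$$X_i\bullet Y_i=\frac{\|Y_i\|_F^2+\mu_i\tau y_i+E_i'\bullet Y_i}{1+\mu_i}\ge-\tfrac14\|E_i'\|_F^2.\tag{3.4}$$

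For $j\ge1$, we have $X_j=Z_j+\tau\Pi_j$ and $Y_j-\tau\Pi_j=(1+\mu_j)Z_j-E_j'$. Therefore

$$\begin{aligned}X_j\bullet(Y_j-\tau\Pi_j)&=(1+\mu_j)\|Z_j\|_F^2-Z_j\bullet E_j'-\tau(1-y_j)\\&\ge(\tfrac12+\mu_j)\tau\sigma_j-\tfrac12\|E_j'\|_F^2-\tau(1-y_j).\end{aligned}\tag{3.5}$$

Let $M=B+\tau\sum_iw_iQ_i$. Since $\tau\Pi_j\in\mathcal Y$ and $Y$ is a maximizer, $X\bullet(Y-\tau\Pi_j)\le M\bullet(Y-\tau\Pi_j)$. Adding (3.5) and the inequalities (3.4) for $i\ne j$, we obtain

$$(\tfrac12+\mu_j)\sigma_j\le\frac{\|E'\|_F^2}{2\tau}+1-y_j+\frac{M\bullet(Y-\tau\Pi_j)}{\tau}.\tag{3.6}$$

We use (3.6) twice. First, $M\preccurlyeq2\tau I$ and $M\bullet\Pi_j\ge0$, so $\mu_j\sigma_j\le c_2^2/2+3<\gamma\kappa$. If $\sigma_j\in(\kappa,2\kappa)$, then $\mu_j=\gamma$, which contradicts this bound. Thus no $\sigma_j$ lies in $(\kappa,2\kappa)$. It follows that $\nu_i\in\{0,1\}$ and $\nabla\nu_i=0$ for all $i$, and hence $E'=E$.

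Second, suppose that $\sigma_j\ge2\kappa$ for some $j$, and take the smallest such $j$. Then $w_j=1$ and all other weights vanish, so $M=B+\tau Q_j$. By (3.2), the last term of (3.6) is at most $(1+\kappa/4)y_j-1$. Hence $\sigma_j/2\le\kappa/2+\kappa/4$, a contradiction. □

### 3.3. Embedding into the problem class

By Lemma 3.1, $\Psi$ is Lipschitz continuous with an absolute constant $L$. For $x\in\mathbb R^n$, define

$$\vartheta(s)=\int_0^s\chi(u-L-1)\,du,\qquad\omega(x)=\int_0^{\|x\|}\vartheta(s)\,ds,\qquad\pi(x)=\nabla\omega(x).$$

The radial map $\pi$ is the identity for $\|x\|\le L+1$, and $L+1\le\|\pi(x)\|\le L+2$ elsewhere. It satisfies $\|D\pi\|\le1$ and $\|D^2\pi\|\lesssim1$. Given a linear isometry $V:\mathbb R^{p\times p}\to\mathbb R^n$, we set $X(x)=V^*\pi(x)$ and

$$a(x)=\frac{\omega(x)+h(X(x))}{\Lambda},\qquad b(x)=0,\qquad C(x)=\frac{2A(X(x))}{\Lambda}.\tag{3.7}$$

By Lemma 3.1, these data belong to $\mathcal F(n,p)$ for a sufficiently large absolute constant $\Lambda\ge1$. Moreover, $\Lambda\psi(x)=\omega(x)+\Psi(X(x))$.

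**Proposition 3.3.** *There is an absolute constant $c_3$ such that the following holds. If $p\ge c_3N$, $\varepsilon\le\sqrt\tau/c_3$ and $\bar\Sigma_1\preccurlyeq I/p$, and if $x$ is $\varepsilon$-stationary for the data (3.7), then all blocks are active at $X(x)$.*

*Proof.* For $0\preccurlyeq\Sigma\preccurlyeq I/p$, the gradient of $X\mapsto A(X)\bullet\Sigma$ has norm at most

$$\|\Sigma\|_F+c_1\sqrt\tau\sum_jQ_j\bullet\Sigma\le p^{-1/2}+2c_1\sqrt\tau\,N/p.$$

The right-hand side is therefore a Lipschitz constant of $\Lambda\varphi$. For large $c_3$, both this constant and $\Lambda\varepsilon$ are at most $\frac12\sqrt{\kappa\tau}$. Let $\hat x$ be as in Definition 2.1. The sum rule provides $g\in\partial(\Lambda\psi)(\hat x)$ with $\|g\|\le\sqrt{\kappa\tau}<1$.

If $\|\hat x\|\ge L+1$, then $\|g\|\ge\|\pi(\hat x)\|-L\ge1$, which is impossible. So $\pi$ is the identity near $\hat x$, and $V^*g\in X(\hat x)+\partial\Psi(X(\hat x))$. Lemma 3.2 now yields

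$$\|Z_j(X(x))\|_F\le\sqrt{\kappa\tau}+\varepsilon\le\sqrt{3\kappa\tau}\quad\text{for all }j.\qquad\square$$

Finally, a block can be active only if $X$ nearly reveals its subspace.

**Lemma 3.4.** *Let block $j$ be active at $X$, and let $\mathcal L$ be a subspace with $\|P^\perp_{\mathcal L}X\Pi_j\|_F^2\le\kappa\tau$. Then $\|P_{\mathcal L}^\perp\Pi_j\|_F^2\le8\kappa r$.*

*Proof.* Since $\tau\Pi_j=X\Pi_j-Z_j$, we have $\tau\|P^\perp_{\mathcal L}\Pi_j\|_F\le(1+\sqrt3)\sqrt{\kappa\tau}$. □

## 4. A determinant inequality for Krylov subspaces

Let $\ell,m,q\in\mathbb N$ and $p\ge N+mq$. With the Chebyshev nodes $\theta_k=\cos((2k-1)\pi/(2m))$, we define

$$J=\operatorname{Diag}\big(\cosh(1/\ell)I_N,\ \theta_1I_q,\ \dots,\ \theta_mI_q,\ 0\big)\in\mathbb S^p.\tag{4.1}$$

The columns of $U=[e_1,\dots,e_N]$ span its leading eigenspace. For $G\in\mathbb R^{p\times s}$, we denote the first $m+1$ row blocks in this partition by $G_0,G_1,\dots,G_m$. We recall that, for $0\le i,j<m$, the average $\frac1m\sum_kT_i(\theta_k)T_j(\theta_k)$ equals $0$ if $i\ne j$, $1$ if $i=j=0$, and $\frac12$ otherwise.

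A subspace $\mathcal K_t$ is *reachable from $G$ in $t$ steps* if $\mathcal K_0=\operatorname{range}G$ and $\mathcal K_{i+1}=\mathcal K_i+\operatorname{span}\{Jv_i\}$ for arbitrary $v_i\in\mathcal K_i$, $0\le i<t$.

**Theorem 4.1.** *Suppose that*

$$\|G_0\|^2\le2/\ell,\qquad G_k^TG_k\succcurlyeq\frac1{4m}I\quad(1\le k\le m).\tag{4.2}$$

*If $\mathcal K$ is reachable from $G$ in $t<m$ steps, then*

$$\det(U^TP_{\mathcal K}^\perp U)\ge13^{-N}e^{-2(t+N)/\ell}.$$

For the proof, we represent reachable subspaces by Chebyshev coefficients. Let $\mathcal H$ be the space of finitely supported sequences $f=(f_0,f_1,\dots)$ in $\mathbb R^s$, with $\|f\|^2=\sum_i\|f_i\|^2$. Let $\mathcal H_0$ consist of the sequences supported at index zero. The forward and backward shifts are $\mathsf S$ and $\mathsf S^*$. We put

$$\Phi f=\tfrac12Gf_0+\sum_{i\ge1}T_i(J)Gf_i.$$

**Lemma 4.2.** *There are subspaces $\{0\}=\mathcal V_0\subset\dots\subset\mathcal V_t$ of $\mathcal H$, each exceeding its predecessor by at most one dimension, such that $\mathcal W_i=\mathcal H_0\oplus\mathsf S\mathcal V_i$ satisfies $\mathcal K_i\subset\Phi\mathcal W_i$ for $i\le t$ and $\mathcal V_{i+1}\subset\mathcal W_i$ for $i<t$. The elements of $\mathcal W_i$ are supported on $\{0,\dots,i\}$.*

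*Proof.* We argue by induction and maintain $\mathcal V_i\subset\mathcal W_i$. The case $i=0$ is clear. Write $v_i=\Phi f$ with $f\in\mathcal W_i$, and set $\mathcal V_{i+1}=\mathcal V_i+\operatorname{span}\{f\}$. Then $\mathcal V_{i+1}\subset\mathcal W_i\subset\mathcal W_{i+1}$. The three-term recurrence gives

$$2Jv_i=\Phi(\mathsf Sf)+\Phi(\mathsf S^*f)+\tfrac12Gf_1.$$

Here $\mathsf Sf\in\mathcal W_{i+1}$, $\mathsf S^*f\in\mathcal V_i\subset\mathcal W_{i+1}$ and $Gf_1\in\Phi\mathcal H_0$. Hence $\mathcal K_{i+1}\subset\Phi\mathcal W_{i+1}$. The claim on supports follows from $\mathcal V_{i+1}\subset\mathcal W_i$. □

*Proof of Theorem 4.1.* Put $\rho=e^{1/\ell}$ and $\mathsf Mf=G_0\sum_{i\ge0}\rho^if_i$. By (4.2), $\|G_0\|^2\le\rho^2-1$. For a finite-dimensional subspace $\mathcal V\subset\mathcal H$, define

$$\Gamma(\mathcal V)=I_N+\sum_f(\mathsf Mf)(\mathsf Mf)^T,$$

where $f$ runs through an orthonormal basis of $\mathcal V$. This matrix does not depend on the basis and increases with $\mathcal V$. Since $\mathsf M\mathsf S=\rho\mathsf M$, Lemma 4.2 gives

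$$\Gamma(\mathcal W_i)=I+G_0G_0^T+\rho^2(\Gamma(\mathcal V_i)-I)\preccurlyeq\rho^2\,\Gamma(\mathcal V_i).$$

In particular, $\Gamma(\mathcal V_{i+1})\preccurlyeq\rho^2\Gamma(\mathcal V_i)$. The difference $\Gamma(\mathcal V_{i+1})-\Gamma(\mathcal V_i)$ has rank at most one. So at most one eigenvalue of $\Gamma(\mathcal V_i)^{-1}\Gamma(\mathcal V_{i+1})$ differs from one, and it is at most $\rho^2$. Consequently,

$$\det\Gamma(\mathcal V_t)\le\rho^{2t},\qquad\det\Gamma(\mathcal W_t)\le\rho^{2(t+N)}.\tag{4.3}$$

Now let $u\in\mathbb R^N$, $f\in\mathcal W_t$ and $D=\|Uu-\Phi f\|$. Restricting to the blocks $1,\dots,m$, and using (4.2) and $t<m$, we get

$$D^2\ge\frac1{4m}\sum_{k=1}^m\Big\|\tfrac12f_0+\sum_{i\ge1}T_i(\theta_k)f_i\Big\|^2\ge\frac{\|f\|^2}{16}.$$

On the leading block, $T_i(\cosh(1/\ell))=(\rho^i+\rho^{-i})/2$. Hence

$$\|2U^T\Phi f-\mathsf Mf\|=\Big\|G_0\sum_{i\ge1}\rho^{-i}f_i\Big\|\le\frac{\|G_0\|\,\|f\|}{\sqrt{\rho^2-1}}\le\|f\|.$$

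Thus $\|f\|\le4D$ and $\|2u-\mathsf Mf\|\le6D$. The formula for regularized least squares yields

$$52D^2\ge\min_{f'\in\mathcal W_t}\big\{\|f'\|^2+\|2u-\mathsf Mf'\|^2\big\}=4u^T\Gamma(\mathcal W_t)^{-1}u.$$

Since $\mathcal K\subset\Phi\mathcal W_t$, it follows that $U^TP^\perp_{\mathcal K}U\succcurlyeq\frac1{13}\Gamma(\mathcal W_t)^{-1}$. Now (4.3) completes the proof. □

## 5. Proofs of the lower bounds

In both proofs we choose a random instance and bound the success probability of an arbitrary deterministic algorithm by $1/10$. Averaging over the seed of a randomized algorithm then yields a fixed instance with the same bound.

### 5.1. Hidden rotations

Let $O$ be a Haar distributed orthogonal matrix. We consider finite procedures whose steps depend on $O$ only through earlier answers. Each step is either a *probe* of a vector $x$, answered by $O^Tx$, or a *disclosure* of a vector $y$, answered by $Oy$. The next lemma is a form of a standard invariance argument; cf. [5, 9].

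**Lemma 5.1.** *Suppose that the procedure makes at most $s$ probes. On an enlarged probability space, there are independent standard Gaussian vectors $g_1,\dots,g_s$ such that the answer to each probe lies in the span of $g_1,\dots,g_s$ and of the vectors $y$ disclosed before that probe.*

*Proof.* By adding probes of zero, we may assume that there are exactly $s$ probes. At any time, let $\mathcal D$ be the span of the disclosed vectors and of the answers to the probes. The history determines $O$ on $\mathcal D$. By induction and invariance of the Haar measure, the restriction of $O$ to $\mathcal D^\perp$ is conditionally uniform among the isometries onto $(O\mathcal D)^\perp$.

At the $i$th probe $x$, put $z=P^\perp_{O\mathcal D}x$ and draw an independent standard Gaussian vector $g'$. If $z=0$, set $g_i=g'$. Otherwise, $O^Tz/\|z\|$ is conditionally uniform on the unit sphere of $\mathcal D^\perp$, and we set

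$$g_i=P_{\mathcal D}g'+\|P_{\mathcal D}^\perp g'\|\,O^Tz/\|z\|.$$

In both cases, $g_i$ is standard Gaussian given the past, and $O^Tx\in\mathcal D+\operatorname{span}\{g_i\}$. The claim follows by induction. □

We also use the following bounds from [7, Thm. II.13]. If $W$ is a standard Gaussian $k\times s$ matrix and $u>0$, then each of the inequalities

$$\|W\|\le\sqrt k+\sqrt s+u,\qquad\min_{\|v\|=1}\|Wv\|\ge\sqrt k-\sqrt s-u\tag{5.1}$$

fails with probability at most $e^{-u^2/2}$.

### 5.2. Hessian-vector products

*Proof of Theorem 2.2.* 1. We fix the parameters. Let $r=(1+4/\kappa)\ell^2$, where $\ell$ is the largest integer for which $\varepsilon\le r^{-1/2}/c_3$. For small $c$, we have $\ell\ge1$ and $\ell\asymp1/\varepsilon$. Put

$$m=2N\ell+1,\qquad s=(N\ell+1)\big(1+\lceil(L+2)^2N/\kappa\rceil\big),\qquad q=200s.$$

Then $N\ell\asymp\varepsilon^{-5}$ and $N+mq\asymp\varepsilon^{-14}$. For small $c$, we therefore have $p\ge\max\{N+mq,c_3N\}$, and the algorithm makes at most $N\ell$ calls.

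2. We define a configuration. Partition $\{1,\dots,N\}$ into sets $I_1,\dots,I_r$ of size $r$. Let $e_{k,i}$ be the $i$th coordinate vector of the block $\theta_kI_q$ in (4.1). For $i\le N$, set

$$u_i=\frac{e_i}{\sqrt\ell}+\frac1{\sqrt m}\sum_{k=1}^me_{k,i},\qquad y_i=\beta\sum_{k=1}^\ell T_k(J)u_i,\qquad\beta=\frac{\sqrt\ell}{\sum_{k=1}^\ell\cosh(k/\ell)}\le\frac1{\sqrt\ell}.$$

Then $y_i=e_i+z_i$, where the $z_i$ are orthogonal to each other and to the range of $U$, and $\|z_i\|^2=\beta^2\ell/2\le\frac12$. We define

$$B=J-\cosh(1/\ell)I,\qquad\Pi_j=\sum_{i\in I_j}e_ie_i^T,\qquad Q_j=\sum_{i\in I_j}y_iy_i^T.$$

Condition (3.1) and the two equations in (3.2) are immediate. The inequality in (3.2) follows from

$$Q_j\preccurlyeq(1+\kappa/4)\Pi_j+\tfrac12(1+4/\kappa)\Pi_0,\qquad B\preccurlyeq-\frac1{2\ell^2}\Pi_0,$$

and the choice of $r$. The random instance is (3.7) for the configuration $(OBO^T,O\Pi_jO^T,OQ_jO^T)$, where $O\in\mathbb R^{p\times p}$ is Haar distributed and $V$ is any fixed isometry.

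3. We simulate the algorithm by a procedure as in Lemma 5.1. It first discloses $y_1,\dots,y_N$, which determines all matrices $OQ_jO^T$. We treat the output of the algorithm as a final query with $d=0$.

For a query $(x,d)$, let $\mathcal L$ be spanned by the left singular vectors of $X(x)$ whose singular values exceed $\sqrt\kappa\,\tau$. Since $\|X(x)\|_F\le L+2$, we have $\dim\mathcal L\le(L+2)^2N/\kappa$. The procedure performs the following round.

- It probes $d$ and a basis of $\mathcal L$.
- It discloses $JO^Td$.
- It declares each $j$ with $\|P^\perp_{O^T\mathcal L}\Pi_j\|_F^2\le8\kappa r$ to be *exposed*, and discloses $e_i$, $i\in I_j$, for these $j$.

We have $\|P^\perp_{\mathcal L}X(x)O\Pi_jO^T\|_F^2\le\kappa\tau^2r=\kappa\tau$. By Lemma 3.4, every active block is exposed. Inactive blocks enter $h$ and the weights $w_j$ only through locally constant terms. The matrix $OBO^T$ enters the oracle's answer only through $OJO^Td$. Hence the procedure can compute the exact answer, including $DC(x)$. It makes at most $s$ probes in total.

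4. Let $g_1,\dots,g_s$ be given by Lemma 5.1, and put

$$G=\big[u_1,\dots,u_N,\ g_1/\sqrt{mq},\dots,g_s/\sqrt{mq}\big].$$

We verify (4.2). With standard Gaussian matrices $W_0,W_k\in\mathbb R^{N\times s}$ and $W_k'\in\mathbb R^{(q-N)\times s}$, we have

$$G_0=\Big[\frac{I}{\sqrt\ell},\ \frac{W_0}{\sqrt{mq}}\Big],\qquad\sqrt m\,G_k=\begin{bmatrix}I&W_k/\sqrt q\\0&W_k'/\sqrt q\end{bmatrix}.$$

Apply (5.1) with $u=\sqrt s$, and note that $s\ge m\ge N$. Outside an event of probability at most $(2m+1)e^{-s/2}<1/10$, the matrices $W_0,\dots,W_m$ have norm at most $\frac14\sqrt q$, and all singular values of the $W_k'$ are at least $\frac34\sqrt q$. Then $\|G_0\|^2\le1/\ell+1/(16m)\le2/\ell$, and the singular values of $\sqrt m\,G_k$ are at least $\frac12$. Thus (4.2) holds.

5. We show that the algorithm fails whenever (4.2) holds. The vectors $y_i$ lie in a subspace reachable from $G$ in $N\ell$ steps. Let $\mathcal E$ be the sum of the ranges of the $\Pi_j$ exposed so far. We claim that, with one further step per call, all disclosed vectors and all answers to probes lie in the sum of a reachable subspace and $\mathcal E$. Indeed, if this holds before a round, Lemma 5.1 shows that it holds for the probes of that round. In particular, $O^Td=v+e$ with $v$ in the current reachable subspace and $e\in\mathcal E$. Since $J\mathcal E\subset\mathcal E$, it suffices to add $Jv$.

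Let $\mathcal K$ be the final reachable subspace. It takes at most $2N\ell<m$ steps, so Theorem 4.1 gives

$$\det(U^TP^\perp_{\mathcal K}U)\ge(13e^6)^{-N}.\tag{5.2}$$

Suppose that the output is $\varepsilon$-stationary. By Proposition 3.3, all blocks are eventually exposed. Order $e_1,\dots,e_N$ by the round in which their blocks are first exposed. By Gram–Schmidt,

$$\det(U^TP^\perp_{\mathcal K}U)=\prod_{i=1}^N\operatorname{dist}\big(e_i,\ \mathcal K+\operatorname{span}\{e_{i'}:i'\text{ precedes }i\}\big)^2.$$

For $i\in I_j$, the subspace in the $i$th factor contains the space $O^T\mathcal L$ of the round that first exposed $j$. Hence the factors belonging to $I_j$ sum to at most $8\kappa r$. By the inequality of arithmetic and geometric means, the determinant is at most $(8\kappa)^N=12500^{-N}$. Since $13e^6<5300$, this contradicts (5.2). □

### 5.3. Rank-one derivatives

Here we hide the isometry $V$ instead of the eigenvectors.

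*Proof of Theorem 2.3.* Let $r=\lfloor(c_3\varepsilon)^{-2}\rfloor$. For small $c$, we have $N\asymp\varepsilon^{-4}$ and $p\ge c_3N$. We use fixed coordinate projectors $\Pi_j$ and the configuration $B=0$, $Q_j=\Pi_j$. Let $\iota$ embed $\mathbb R^{p\times p}$ into the first $p^2$ coordinates of $\mathbb R^n$, and take $V=O\iota$ with $O\in\mathbb R^{n\times n}$ Haar distributed. Put $\mathcal M_j=\{H\Pi_j:H\in\mathbb R^{p\times p}\}$.

We treat the output as a final query with $R=0$. At a query $(x,R)$, the simulating procedure probes $\pi(x)$ and thereby learns $X=X(x)$. It then discloses $\iota R$ and a basis of $\iota\mathcal M_j$ for each active $j$. The gradients $\nabla h(X)$ and $\nabla w_i(X)$ lie in the sum of these spaces $\mathcal M_j$. Moreover,

$$\Lambda\nabla a(x)=\pi(x)+D\pi(x)V\nabla h(X),$$

$$\tfrac\Lambda2DC(x)^*R=D\pi(x)V\Big(-R+\tau\sum_i(Q_i\bullet R)\nabla w_i(X)\Big).$$

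So the procedure can compute the exact answer. Let $W=[g_1,\dots,g_{k+1}]$ be given by Lemma 5.1. Denote its first $p^2$ rows by $W_1$ and the remaining rows by $W_2$. For small $c$, (5.1) with $u=3$ shows that, with probability at least $9/10$,

$$\|W_1\|\le p+\sqrt{k+1}+3,\qquad\min_{\|v\|=1}\|W_2v\|\ge\tfrac12\sqrt n.\tag{5.3}$$

Suppose that (5.3) holds and that the output is $\varepsilon$-stationary. By Proposition 3.3, each block $j$ is active at some query. At the first such query, Lemma 5.1 gives

$$O^T\pi(x)=Wv+\iota(R'+H)$$

for some $v$, where $R'$ is a linear combination of queried matrices and $H\in\sum_{i\ne j}\mathcal M_i$. The last $n-p^2$ coordinates show that $\|W_2v\|\le L+2$. By (5.3) and the assumption on $n$, for small $c$,

$$\|W_1v\|^2\le\frac{4(L+2)^2(p+\sqrt{k+1}+3)^2}{n}\le\kappa\tau.$$

Let $\mathcal R$ be the sum of the ranges of all queried matrices. Since $P^\perp_{\mathcal R}R'=0$ and $H\Pi_j=0$, we obtain $\|P_{\mathcal R}^\perp X\Pi_j\|_F^2\le\kappa\tau$. Lemma 3.4, applied for every $j$, yields

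$$\dim\mathcal R\ge\sum_{j=1}^r\|P_{\mathcal R}\Pi_j\|_F^2\ge(1-8\kappa)N.$$

For small $c$, this exceeds the permitted total rank $c\,\varepsilon^{-4}$. Hence the algorithm fails whenever (5.3) holds. □

## 6. Upper bounds and smoothing methods

In this section, $(a,b,C)\in\mathcal F(n,p)$ and $\operatorname{tr}\bar\Sigma_1\le1$. The function $F$ is the maximum over feasible $(d,\Sigma)$ of

$$f(x;d,\Sigma)=a(x)+b(x)^Td+\tfrac12C(x)\bullet(dd^T+\Sigma).$$

We have $\|\nabla_xf\|\le3$, $\|\nabla^2_xf\|\le3$ and $|f-a|\le2$. Hence $F+\frac32\|\cdot\|^2$ is convex and $F(0)-\inf F\le5$. Let

$$F_{\rm e}(x)=\min_y\{F(y)+3\|y-x\|^2\},$$

and let $\hat x$ be the unique minimizer. Since $6(x-\hat x)\in\partial F(\hat x)$, the point $x$ is $6\|x-\hat x\|$-stationary.

### 6.1. A subgradient method

The following method and its analysis are adapted from [8, 11].

**Algorithm 6.1** (Subgradient method). Set $\eta=\varepsilon^2/1000$, $K=\lceil\eta^{-2}\rceil$ and $x^0=0$. For $k=0,\dots,K-1$:

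1. Compute feasible $(d^k,\Sigma^k)$ such that $\delta_k=F(x^k)-f(x^k;d^k,\Sigma^k)$ satisfies $\mathbb E[\delta_k]\le9\eta/2$.
2. Draw $v^k$ from an orthonormal eigenbasis of $\Sigma^k$, with the eigenvalues as probabilities. Set $v^k=0$ with the remaining probability.
3. Set $x^{k+1}=x^k-\eta g^k$, where $g^k=\nabla_xf(x^k;d^k,v^k(v^k)^T)$.

Return one of $x^0,\dots,x^{K-1}$, chosen uniformly at random.

*Proof of Theorem 2.4.* Put $D_k=\|\hat x^k-x^k\|$. We have $\|g^k\|\le3$, and the conditional mean of $g^k$ after step 1 is $\bar g^k=\nabla_xf(x^k;d^k,\Sigma^k)$. The Hessian bound and the definition of $\hat x^k$ give

$$(\bar g^k)^T(\hat x^k-x^k)\le F(\hat x^k)-F(x^k)+\delta_k+\tfrac32D_k^2\le\delta_k-\tfrac32D_k^2.$$

Taking $y=\hat x^k$ in the definition of $F_{\rm e}(x^{k+1})$, we obtain

$$\mathbb E[F_{\rm e}(x^{k+1})]\le\mathbb E[F_{\rm e}(x^k)]-9\eta\,\mathbb E[D_k^2]+6\eta\,\mathbb E[\delta_k]+27\eta^2.$$

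Summation yields $\frac1K\sum_k\mathbb E[D_k^2]\le5/(9\eta K)+6\eta\le7\eta$. By Markov's inequality, the output fails to be $\varepsilon$-stationary with probability at most $252\eta/\varepsilon^2<1/3$. It remains to implement the iteration.

1. A call to the adjoint oracle with $R=0$ provides $b(x^k)$ and $C(x^k)$, so (1.2) and (1.3) can be solved exactly. A second call, with $R=d^k(d^k)^T+v^k(v^k)^T$, provides $g^k$.

2. We take $\Sigma^k=\bar\Sigma_0$, which loses at most $\frac12\operatorname{tr}(\bar\Sigma_1-\bar\Sigma_0)\le\eta/2$. For the TRP we use [3, Cor. 2]. When $\|C\|\le1$, it provides, after $t\ge2$ products, a feasible point whose error is at most $2(16+2\ln^2(2\sqrt p/\eta))/(t-1)^2$ with probability at least $1-\eta$. This bound is at most $\eta$ for some $t\lesssim\varepsilon^{-1}\ln(2p/\varepsilon)$. The error never exceeds three, so $\mathbb E[\delta_k]\le\eta/2+\eta+3\eta$. □

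### 6.2. Consequences for smoothing methods

Write $F(x)=\Theta(a(x),b(x),C(x))$, where $\Theta$ is the convex function defined by (1.2) and (1.3). A small gradient of a convex smoothing certifies stationarity in the sense of Definition 2.1.

**Proposition 6.2.** *Let $\widetilde\Theta$ be convex and differentiable with $\Theta\le\widetilde\Theta\le\Theta+\varepsilon^2$, and put $\widetilde F=\widetilde\Theta\circ(a,b,C)$. If $\|\nabla\widetilde F(x)\|\le\varepsilon$, then $x$ is $8\varepsilon$-stationary.*

*Proof.* Let $D=\|\hat x-x\|$, and let $z$ be the linearization of $(a,b,C)$ at $x$, evaluated at $\hat x$. The Hessian bound on $f$ and convexity of $\widetilde\Theta$ imply

$$F(x)-3D^2\ge F(\hat x)\ge\Theta(z)-\tfrac32D^2\ge F(x)-\varepsilon D-\varepsilon^2-\tfrac32D^2.$$

Thus $\frac32D^2\le\varepsilon D+\varepsilon^2$, and so $6D\le8\varepsilon$. □

The smoothing function of Milz and Ulbrich, defined for $\bar\Sigma_0\prec\bar\Sigma_1$, has this form. Its semidefinite part [14, (4.3)] is a linear term plus a convex spectral function of a linear image of $C$. Its trust-region part [14, (5.54)] is a maximum of functions that are convex in $(a,b,C)$. With smoothing parameters $(t_1,t_2,t_3)$, it exceeds $\Theta$ by an amount between zero and

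$$\tfrac12t_1p\ln2+2\sqrt{2t_2}+\tfrac12t_3\ln p;$$

see [14, Thms. 4.2 and 5.9]. Consider any method that drives this bound below $\varepsilon^2$ and the Euclidean norm of the smoothed gradient below $\varepsilon$. Theorems 2.2 and 2.3, with $8\varepsilon$ in place of $\varepsilon$, apply to it whatever inner solver, parameter schedule or warm start it uses.

## 7. Conclusion and outlook

For high-dimensional RO with normalized quadratic models, the optimal number of Hessian-vector products is $\varepsilon^{-5}$ up to a factor $O(\ln(2p/\varepsilon))$. The same holds for a known covariance matrix bounded by $I/p$. For every covariance interval below $I/p$, the optimal number of rank-one derivatives in high dimension is of order $\varepsilon^{-4}$.

These are worst-case statements for large $p$. In the dimensions of Theorem 2.2, assembling one Hessian column by column already exceeds the lower bound, so that theorem limits matrix-free methods. Likewise, Theorem 2.3 limits methods that assemble $DC(x)^*R$ from rank-one derivatives. Neither theorem excludes gains from smoothing for moderate $p$, such as those reported in [14].

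Three questions remain open: the joint dependence on $p$ and $\varepsilon$ in smaller dimensions, the necessity of the logarithm, and whether a wide covariance interval raises the exponent for Hessian-vector products above five.
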